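\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cRs}{\mathcal{R}_{\rm SCC}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}

\title{The minimax rate of estimating the population\\ canonical correlation spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
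\maketitle

\begin{abstract}
We determine how accurately all the canonical correlations of two jointly normal vectors, of dimensions $p\le q$, can be estimated from $n$ observations. The covariance matrix is arbitrary and unknown. Let $\rho_c^4=pq/\{(n-p)(n-q)\}$ for $n>q$, and $\rho_c=\infty$ otherwise. For all $p,q,n$, the minimax mean absolute error is, up to absolute constants,
\[
\frac{\min\{1,\rho_c\}}{\log(ep)}+\min\Big\{1,\frac{(q-n)_+}{p}\Big\}.
\]
For estimators based on the sample canonical correlations it is $\min\{1,\log(1+\rho_c)/\log(ep)\}$. Thus, as $p\to\infty$, the spectrum can be recovered if and only if $n\ge q-o(p)$, whereas recovery from the sample canonical correlations requires $n\ge q+p^{1-o(1)}$. At $n=q$ every sample canonical correlation equals one, and yet the error $1/\log p$ is attainable. The estimator in this range comes from a convex duality between population and sample block correlation matrices of nested groups of variables.
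\end{abstract}

\noindent{\it MSC:} Primary 62H20; secondary 62C20, 60B20.\\
{\it Keywords:} Canonical correlation analysis, block correlation matrix, spectrum estimation, minimax rate.

\section{Model and Relationship}

Canonical correlation analysis \cite{Hot} describes the linear dependence between two random vectors by a list of numbers that does not depend on the coordinates of either vector. In high dimensions the sample version of this list is badly distorted. Random matrix theory describes the distortion, with the eventual aim of learning the population list. This paper determines how well that aim can be met.

Let $x\in\R^p$ and $y\in\R^q$ be centered, with joint covariance $\Sigma$. The population canonical correlations $\rho_1\ge\dots\ge\rho_p$ are the singular values of $\bLam=\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}$. We observe $n$ independent copies, which form the columns of $\bX_{p\times n}$ and $\bY_{q\times n}$. The sample canonical correlations (SCCs) are the cosines of the principal angles between the row spaces of $\bX$ and $\bY$. For normal populations define
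\[
\cR(p,q,n)=\inf_{\hat\rho}\ \sup_{\Sigma\succ0}\ \E\,\frac1p\sum_{i=1}^p|\hat\rho_i-\rho_i| .
\]
Let $\cRs(p,q,n)$ be the same quantity with $\hat\rho$ restricted to functions of the SCCs. For ordered $\hat\rho$, the loss is the Wasserstein distance $W_1$ between the estimated and the true spectral distribution.

Earlier work mostly concerns the passage from the population to the sample. Under independence, the limiting spectral distribution (LSD) of the SCCs is due to Wachter \cite{Wa}, and to Yang and Pan \cite{YP} for non-normal data. For $\bLam$ of fixed rank and $p+q<n$, Bao, Hu, Pan and Zhou \cite{BHPZ} showed that a correlation produces an outlier, from which it can be estimated, when it exceeds the limit of
\begin{equation}\label{rc}
\rho_c=\Big(\frac{pq}{(n-p)(n-q)}\Big)^{1/4};
\end{equation}
see also \cite{MY}. For arbitrary rank, Bai et al.\ \cite{Bai} treated normal data, and Zhang \cite{Zh} proved that the LSD is universal. The review of Bykhovskaya and Gorin \cite{BG} raises the corresponding inverse problem.

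The inverse problem has been studied for the spectrum of a covariance matrix by El Karoui \cite{EK}, Ledoit and Wolf \cite{LW} and Kong and Valiant \cite{KV}, and recently for quantum states \cite{BST}. The closest of these to our work is \cite{KV}, where a bounded covariance spectrum is recovered from a sublinear number of observations. Canonical correlations behave differently, because $\Sigma_{xx}$ and $\Sigma_{yy}$ are unrestricted nuisance parameters. For $p=1$, the cost of an unknown design covariance was studied in \cite{VG,KV2}. We know of no earlier minimax rate for the whole canonical spectrum.

Our starting point is the relationship used in \cite{Zh}. The block correlation matrix
\[
\bB=\begin{pmatrix}I_p&\bLam\\ \bLam'&I_q\end{pmatrix}
\]
has the eigenvalues $1\pm\rho_i$, and its other eigenvalues equal one. Hence, for $t\ge0$,
\begin{equation}\label{count}
\cN(t):=\#\{i:\rho_i>t\}=\text{the number of positive eigenvalues of }\bB-(1+t)I.
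\end{equation}
The right side is unchanged by congruence. This will allow us to give small weight to poorly observed coordinates without changing the quantity to be estimated. We also use three elementary facts.

\begin{enumerate}
\item[(F1)] Given $\hat\cN:[0,1]\to\{0,\dots,p\}$, let $\hat\rho_i$ be the measure of $\{t:\hat\cN(t)\ge i\}$. Then $\sum_i|\hat\rho_i-\rho_i|\le\int_0^1|\hat\cN-\cN|\,dt$.
\item[(F2)] Deleting $k$ coordinates of $(x,y)$ changes $\cN(t)$ by at most $k$. This follows from \eqref{count} and interlacing.
\item[(F3)] Call an estimator invariant if it is unchanged by invertible linear transformations of $x$ and of $y$. Average such an estimator over the rotations $(\bX O,\bY O)$, $O\in O(n)$. The result is a function of the principal angles, and by convexity its risk is no larger. So invariant estimators give upper bounds for $\cRs$. In particular $\cRs$, like $\cR$, is nonincreasing in $n$.
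\end{enumerate}

Section 2 states the results. Section 3 proves the upper bound when $n-q$ is large compared with $p$. Sections 4 and 5 prove it in the remaining range. Section 6 gives the lower bounds, and Section 7 contains the lemmas. Throughout, $m=n-q$, and $c,C$ are positive absolute constants which may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$.

\section{Main Result}

\begin{assumption}\label{as}
We have $1\le p\le q$ and $n\ge1$. The observations are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is any positive definite matrix. The number $\rho_c$ is given by \eqref{rc} when $n>q$, and $\rho_c=\infty$ when $n\le q$.
\end{assumption}

\begin{theorem}\label{th1}
Under Assumption \ref{as},
\[
\cR(p,q,n)\asymp\frac{\min\{1,\rho_c\}}{\log(ep)}+\min\Big\{1,\frac{(q-n)_+}{p}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{th2}
Under Assumption \ref{as},
\[
\cRs(p,q,n)\asymp\min\Big\{1,\frac{\log(1+\rho_c)}{\log(ep)}\Big\}.
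\]
\end{theorem}

\begin{remark}
Let $p\to\infty$. A uniformly consistent estimator exists if and only if $n\ge q-o(p)$. One based on the SCCs exists if and only if $n-q\ge p^{1-o(1)}$. The SCCs attain the minimax rate when $n-q\ge cp$. This includes the proportional regime of \cite{Zh}, where the rate is $1/\log n$. They lose a factor $\log(ep/m)$ when $1\le m\le p$, and a factor $\log p$ when $n=q$. Invariance under the full linear group is known to be able to cost minimaxity \cite{JS}. Here it can cost consistency.
\end{remark}

\begin{remark}
At $n=q$ one could delete $k$ coordinates of each vector and apply Theorem \ref{th2}. The error bound is then $k/p+\log(ep/k)/\log p$, which is at best of order $\log\log p/\log p$. The rate $1/\log p$ is obtained by using several nested deletions jointly. Both theorems are proved for normal data only, and the constants are not optimized.
\end{remark}

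The theorems follow from three propositions.

\begin{proposition}\label{pA}
There is an absolute constant $C_0$ such that $\cRs\le C\rho_c/\log(ep)$ whenever $m\ge C_0p$.
\end{proposition}

\begin{proposition}\label{pB}
{\rm(i)} If $n=q$, then $\cR\le C/\log(ep)$.

{\rm(ii)} If $1\le m\le p$, then $\cRs\le C\log(ep/m)/\log(ep)$.
\end{proposition}

\begin{proposition}\label{pC}
{\rm(i)} If $m\ge p$, then $\cR\ge c\rho_c/\log(ep)$.

{\rm(ii)} If $n<q$, then $\cR\ge c\min\{1,(q-n)/p\}$.

{\rm(iii)} If $1\le m\le p$, then $\cRs\ge c\log(ep/m)/\log(ep)$.
\end{proposition}

\begin{proof}[Proof of Theorems \ref{th1} and \ref{th2}]
For $m\ge1$,
\begin{equation}\label{between}
\rho_c^4=\frac pm\cdot\frac q{q+m-p}\quad\text{lies between}\quad\frac pm\quad\text{and}\quad\Big(\frac pm\Big)^2 .
\end{equation}
Suppose that $m\ge p$, so that $\rho_c\le1$. Both lower bounds follow from Proposition \ref{pC}(i). Both upper bounds follow from Proposition \ref{pA} if $m\ge C_0p$. Otherwise $\rho_c\asymp1$, and they follow from Proposition \ref{pB}(ii) at $m=p$ and monotonicity in $n$.

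Suppose that $m<p$, so that $\rho_c\ge1$. If $m\ge1$, then $\log(1+\rho_c)\asymp\log(ep/m)$, and Theorem \ref{th2} follows from Propositions \ref{pB}(ii) and \ref{pC}(iii). If $m\le0$, the SCCs all equal one and $\cRs\asymp1$.

The lower bound of Theorem \ref{th1} follows from Proposition \ref{pC}(i) at $m=p$, monotonicity, and Proposition \ref{pC}(ii). For $m\ge0$ its upper bound follows from Proposition \ref{pB}(i). For $q-n>p/2$ it is trivial. In the remaining case, delete $q-n$ coordinates of $y$ and $(p-n)_+\le q-n$ coordinates of $x$, and apply Proposition \ref{pB}(i) and (F2).
\end{proof}

Several of our tools have earlier sources. Section 3 combines Hoeffding's U-statistics \cite{Hoe} with expected characteristic polynomials, in the spirit of finite free probability \cite{MSS}. Reducing a spectral inverse problem to deconvolution of a Cauchy kernel is an idea of Arizmendi, Tarrago and Vargas \cite{ATV}. Block correlation matrices with many blocks were studied under independence in \cite{BHXZ}. Lemma \ref{lHL} is a deterministic equivalent for a log-determinant, of the kind in \cite{HLN}; see \cite{MS} for variational formulas for block Wishart matrices. Lower bounds by moment matching go back to \cite{LNS}, and the Chebyshev construction we use appears in \cite{KV}.

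\section{Unbiased estimation of the characteristic polynomial}

In this section we prove Proposition \ref{pA}. Put $\eta=C_2\rho_c$. The constants are chosen in the order $C_1,C_2,C_0$, each sufficiently large, where $C_1$ separates the two cases below. By \eqref{between} we may assume $\eta\le1/2$.

For a polynomial $f$ of degree at most $N$ on a space of matrices, let $U[f](\xi_1,\dots,\xi_N)$ be the unique symmetric function which is affine in each argument and equals $f(\xi)$ when all arguments equal $\xi$. For i.i.d.\ arguments it is the U-statistic estimating $f(\E\xi_1)$. For $z_a\in\R^d$, the Cauchy--Binet formula gives
\begin{equation}\label{udet}
U[\det](z_1z_1',\dots,z_Nz_N')=\frac{\det\sum_az_az_a'}{N(N-1)\cdots(N-d+1)}.
\end{equation}
For i.i.d.\ centered normal $z_a$, Bartlett's decomposition writes this as the population determinant times a product of independent variables $\chi^2_{N-j}/(N-j)$, $0\le j<d$.

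In each case we define numbers $\theta_i\in[0,1]$ such that $\rho_i$ is a $\sqrt2$-Lipschitz increasing function of $\theta_i$. We put
\[
\chi(w)=\prod_{i=1}^p(w^2-\theta_i^2),\qquad g_i(w)=\frac1{|w-\theta_i|}+\frac1{|w+\theta_i|}.
\]
We then construct an invariant, monic, even polynomial $\hat\chi$ of degree $2p$, and a random variable $D>0$, such that
\begin{equation}\label{goalA}
\E\log^2D\le C\eta^2,\qquad \E\Big|D\frac{\hat\chi(w)}{\chi(w)}-1\Big|^2\le\frac{C\eta^2}p\sum_ig_i(w)^2
\end{equation}
whenever $|w|\le3$ and $\operatorname{dist}(w,[-1,1])\ge\eta$. For these $w$ we have $|w|\ge\eta$ and $g_i\le2/\eta$. We use the bound $\E|z'Az-\E z'Az|^2\le8\|A\|_F^2$, valid for complex $A$ and a centered normal $z$ whose covariance has norm at most $2$.

\medskip\noindent{\bf Case 1: $n\le C_1q$.}
Let $\theta_i=\rho_i$ and $N=\lfloor m/2\rfloor$, and keep $x_1,\dots,x_N$. The matrix formed by the other $n-N$ columns of $\bY$ has a null space of dimension at least $N$. Choose $N$ orthonormal vectors as a function of this null space, and multiply the corresponding part of $\bX$ by them. This gives independent vectors $e_a\sim N(0,\Sigma_{xx}-\Sigma_{xy}\Sigma_{yy}^{-1}\Sigma_{yx})$, which are independent of $x_1,\dots,x_N$. Put
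\[
\xi_a=e_ae_a'-(1-w^2)x_ax_a' .
\]
Then $U[\det](\xi_1,\dots,\xi_N)$ is an even polynomial of degree $2p$ in $w$. Its leading coefficient $D$ is \eqref{udet} for the $x_a$. Dividing by $D$ defines $\hat\chi$.

The polynomial $\hat\chi$ is invariant, so we may compute in canonical coordinates. There $\E\xi_a=\diag(w^2-\rho_i^2)$. Lemma \ref{lU} applies to $(\E\xi_a)^{-1}\xi_a$, with $\alpha_i=Cg_i^2/\eta^2$, $\beta_i=1$ and $S=\{1,\dots,p\}$. Since $\rho_c^4\ge p/(C_1m)$,
\[
V=V_S\le\frac{C\rho_c^4}{p\eta^2}\sum_ig_i^2\le\frac12
\]
for large $C_2$. This gives the second bound in \eqref{goalA}. Bartlett's decomposition gives $\E\log^2D\le Cp/N\le C\eta^2$.

\medskip\noindent{\bf Case 2: $n>C_1q$.}
Let $N=\lfloor n/2\rfloor$. For $a\le N$, replace $x_a$ by $x_a+x_{N+a}$ and keep $y_a$. The canonical correlations become $\tilde\rho_i=\rho_i/\sqrt2$. Let $\theta_i=\tilde\rho_i/(1-\tilde\rho_i^2)^{1/2}$ and
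\[
\xi_a=\begin{pmatrix}w\,x_ax_a'&(1+w^2)\,x_ay_a'\\ y_ax_a'&w\,y_ay_a'\end{pmatrix},\qquad \hat F(w)=U[\det](\xi_1,\dots,\xi_N).
\]
For a positive definite $A$ we have
\[
\det\begin{pmatrix}wA_{xx}&(1+w^2)A_{xy}\\ A_{yx}&wA_{yy}\end{pmatrix}
=w^{q-p}\det A_{yy}\,\det\big(w^2A_{xx}-(1+w^2)A_{xy}A_{yy}^{-1}A_{yx}\big).
\]
Since $U$ is linear, $\hat F(w)/w^{q-p}$ is an even polynomial of degree $2p$. Its leading coefficient is \eqref{udet} for $z_a=(x_a',y_a')'$. Dividing by this coefficient defines the invariant polynomial $\hat\chi$.

Pass to canonical coordinates. Let $S$ index the $2p$ paired coordinates, and call the other $q-p$ coordinates unpaired. The matrix $\E\xi_a$ is the direct sum of $wI_{q-p}$ and the blocks
\[
\begin{pmatrix}w&(1+w^2)\tilde\rho_i\\ \tilde\rho_i&w\end{pmatrix},\qquad\text{with determinant }(1-\tilde\rho_i^2)(w^2-\theta_i^2).
\]
The inverse of such a block has norm at most $C(|w|+\theta_i)/|w^2-\theta_i^2|\le Cg_i$. So $\varepsilon=(\E\xi_a)^{-1}\xi_a-I$ satisfies $\E|\sum c_{jk}\varepsilon_{jk}|^2\le\sum s_{jk}|c_{jk}|^2$, where
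\[
s_{jk}=\begin{cases}Cg_i^2,&j\text{ belongs to the $i$th pair},\\ C/\eta^2,&j\notin S,\ k\in S,\\ C,&j,k\notin S.\end{cases}
\]
For $j\notin S$ take $\alpha_j=N/(8q)$ and $\beta_j=1$. For $j$ in the $i$th pair take $\alpha_j=Cg_i^2$ and $\beta_j=1+8Cq/(N\eta^2)$. If $C_1$ is large, then $s_{jk}\le\alpha_j\beta_k$ and $p+q\le N/2$. In the notation of Lemma \ref{lU}, $V-V_S\le1/4$. Since $\rho_c^4\ge pq/n^2$,
\[
V_S\le\frac Cp\Big(\frac pN+\frac{pq}{N^2\eta^2}\Big)\sum_ig_i^2\le\frac{C\rho_c^2}p\sum_ig_i^2\le\frac14
\]
for large $C_2$. The lemma gives $\E|\hat F/\E\hat F-D_0|^2\le4V_S$, where $D_0$ is \eqref{udet} for the unpaired coordinates.

The ratio $\hat F/D_0$ is unchanged by invertible transformations of the unpaired rows. It therefore depends on these rows only through their span, and is independent of $D_0$. As $\E D_0^2\ge1$, we obtain
\[
\E\Big|\frac{\hat F}{D_0\,\E\hat F}-1\Big|^2\le4V_S.
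\]
The ratio here equals $D\hat\chi/\chi$, where $D$ is the product of the last $2p$ Bartlett factors when the unpaired coordinates are listed first. Again $\E\log^2D\le Cp/N\le C\eta^2$. This proves \eqref{goalA}.

\medskip\noindent{\bf Conclusion.}
The function $R_1=D\hat\chi/\chi$ is holomorphic for $|w|>1$, and $R_1(\infty)=D$. On $|w|=2$, \eqref{goalA} gives $\E|R_1-1|^2\le C\eta^2$. By Cauchy's formula, $\E|D-1|^2\le C\eta^2$, and $\E|R_1(w)-D|^2\le C\eta^2/|w|^2$ for $|w|\ge3$. Since $\int g_i(t+\mathrm i\eta)^2dt\le C/\eta$,
\[
\E\Big[D^2\int_\R\Big|\frac{\hat\chi}{\chi}(t+\mathrm i\eta)-1\Big|^2dt\Big]\le C\eta .
\]
The event $D<(ep)^{-1/8}$ has probability at most $C\eta^2/\log^2(ep)$. Apply Lemma \ref{lD} on its complement, and then (F1). The resulting invariant estimator of $\theta$ has risk at most
\[
\frac{C\eta}{\log(ep)}+C\eta\,p^{-1/4}+\frac{C\eta^2}{\log^2(ep)}\le\frac{C\rho_c}{\log(ep)} .
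\]
Transforming back to $\rho$ and using (F3) proves Proposition \ref{pA}.

\section{The dual equality for the block correlation matrix}

In Sections 4 and 5 we assume that $p$ exceeds a large absolute constant, since otherwise Proposition \ref{pB} is trivial. Let $A_0$ be the constant of Lemma \ref{lHL}, and put $c_0=1/(40A_0)$. Part (ii) of the proposition is also trivial when $m<p^{1-c_0}$. We treat the two parts together, with the following choices:
\begin{enumerate}
\item[(i)] $n=q$, \ $M=\lceil\log_2\log p\rceil$, \ $k_\ell=\lceil2^{-\ell}p\rceil$ and $p_\ell=p-k_\ell$ for $1\le\ell\le M$;
\item[(ii)] $p^{1-c_0}\le m\le p$, \ $M=1$, \ $k_1=m$ and $p_1=p$.
\end{enumerate}
In both cases put $q_\ell=n-k_\ell$, $\nu=(q_1-p_M)_+$, $N=n-\nu$ and $L=p/k_M$. Then
\begin{equation}\label{sizes}
p\le N\le2p,\qquad p_\ell\le N-k_\ell=q_\ell-\nu,\qquad M\le L\le p^{c_0}.
\end{equation}

We form $2M$ overlapping groups of variables. The group $u=(x,\ell)$ consists of the first $p_\ell$ coordinates of $x$, and the group $u=(y,\ell)$ of the first $q_\ell$ coordinates of $y$. For either group put $k_u=k_\ell$. Matrices indexed by the groups have order $2M$ and are divided into $x$ and $y$ blocks.

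Write $(x',y')'=\Sigma^{1/2}z$, and identify a linear combination of the variables with its vector of coefficients in $z$. The group $u$ then spans a subspace $E_u\subset\R^{p+q}$. Its rows in the data span $V_u=\bZ E_u\subset\R^n$, where $\bZ_{n\times(p+q)}$ has independent standard normal entries. Let
\[
E=\bigoplus_uE_u\subset\R^{2M}\otimes\R^{p+q},\qquad V=\bigoplus_uV_u\subset\R^{2M}\otimes\R^n .
\]
Denote the compression of an operator $A$ to $E$ by $[A]_E$. For positive definite $T,K$ of order $2M$, define
\[
G(T)=\log\det[T\otimes I]_E-n\log\det T,\qquad f(K)=\log\det[K\otimes I]_{V^\perp}.
\]
In orthonormal bases, $[T\otimes I]_E$ is the population block correlation matrix of the groups, with its $(u,u')$ block multiplied by $T_{uu'}$. The function $f$ is built in the same way from the orthogonal complements of the observed row spaces. It is observable and concave. We show that $G$ is approximately its Legendre transform. Put
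\begin{gather*}
K_T=nT^{-1}-\nu\,(0\oplus T_{yy}^{-1}),\qquad
\cK(T)=\{K:\ K_T-NT^{-1}+\tfrac12k_MI\preceq K\preceq K_T\},\\
\hat G(T)=\max_{K\in\cK(T)}\{f(K)-\Tr KT\}.
\end{gather*}

\begin{proposition}\label{pD}
Let $T=I+vv'$, where $N\sum_uv_u^2/k_u\le1/2$. With probability at least $1-p^{-2}$,
\[
|\hat G(T)-\hat G(I)-G(T)|\le p^{1-c_0}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to dimensions of order $p$.}
Choose a $\nu$-dimensional subspace $F\subset E_{(y,1)}$ orthogonal to $E_{(x,M)}$. It is used only in the analysis. Let $E_u^0=E_u\cap F^\perp$, $E^0=\bigoplus_uE_u^0$ and $\Phi(T)=\log\det[T\otimes I]_{E^0}$. By \eqref{sizes}, $\dim E_u^0\le N-k_u$ and $\dim E^0\le4Mp$. Moreover,
\begin{equation}\label{GPhi}
G(T)=\Phi(T)+\nu\log\det T_{yy}-n\log\det T.
\end{equation}
Condition on $\bZ|_F$, and choose an orthonormal basis of $\R^n$ whose last $\nu$ vectors span $\bZ F$. In this basis the rows $z_1,\dots,z_n$ of $\bZ|_{F^\perp}$ are still independent standard normal vectors. Put $K^\sharp=(K_{xx})^{-1}\oplus0$ and
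\begin{align*}
\cL(K)&=\sum_{a\le N}[K^{-1}\otimes z_az_a']_{E^0}+\sum_{a>N}[K^\sharp\otimes z_az_a']_{E^0},\\
h(K)&=N\log\det K+\nu\log\det K_{xx}.
\end{align*}

Jacobi's identity for complementary minors gives $f(K)=n\log\det K+\log\det[K^{-1}\otimes I]_V$. In any basis of $V$, the last determinant is the ratio of the Gram determinants for the forms $K^{-1}\otimes I$ and $I$. Take the image under $I\otimes\bZ$ of an orthonormal basis of $E^0$, together with orthonormal bases of the $M$ copies of $\bZ F$. Eliminate the latter vectors by a Schur complement. The Schur complement of the $y$ block of $K^{-1}$ is $(K_{xx})^{-1}$, and the determinant of that block is $\det K_{xx}/\det K$. Therefore
\begin{equation}\label{fL}
f(K)=\log\det\cL(K)+h(K)-\log\det\cL(I).
\end{equation}

\emph{Step 2: deterministic identities.}
For any $T\succ0$, let $T_\circ=(T_{xx}-T_{xy}T_{yy}^{-1}T_{yx})\oplus0$. The block triangular factorization of $T$ gives
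\begin{equation}\label{KT}
K_T^{-1}=\frac{T-T_\circ}N+\frac{T_\circ}n,\qquad K_T^\sharp=\frac{T_\circ}n,\qquad \nabla h(K_T)=NK_T^{-1}+\nu K_T^\sharp=T.
\end{equation}
It also shows that $\Tr K_TT$ and $h(K_T)+n\log\det T-\nu\log\det T_{yy}$ do not depend on $T$. Thus, for a constant $c_*$ independent of $T$,
\begin{equation}\label{cstar}
\Phi(T)+h(K_T)-\Tr K_TT=G(T)+c_* .
\end{equation}

Now fix $T$ as in the proposition. Then $I\preceq T\preceq2I$. Put
\[
K_*=-\nabla G(T)=K_T-\nabla\Phi(T).
\]
The gradient $\nabla\Phi(T)$ is the partial trace of $[T\otimes I]_{E^0}^{-1}$. Since $T\succeq I$, it satisfies $0\preceq\nabla\Phi(T)\preceq\diag(N-k_u)$. Using $T^{-1}\succeq I-vv'$ and the Cauchy--Schwarz inequality, we get
\[
NT^{-1}-\nabla\Phi(T)\succeq\diag(k_u)-Nvv'\succeq\tfrac12\diag(k_u).
\]
Hence $K_*\in\cK(T)$.

The matrix $K_T-NT^{-1}=\nu\{T^{-1}-(0\oplus T_{yy}^{-1})\}$ is nonnegative, and its $x$ block is at least $\nu I/2$. So every $K\in\cK(T)$ is positive definite, with
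\begin{equation}\label{Kb}
\|K^{-1}\|\le\frac{2L}p,\qquad\|K^\sharp\|\le\frac2{k_M+\nu},\qquad N\|K^{-1}\|+\nu\|K^\sharp\|\le6L.
\end{equation}

We claim that
\begin{equation}\label{supp}
G(T_1)+\Tr K_*T_1\ge G(T)+\Tr K_*T\qquad\text{for all }T_1\succ0.
\end{equation}
Write $T=PP'$ and $T_1=Pe^{\Delta}P'$ with $\Delta$ diagonal, and let $T_\tau=Pe^{\tau\Delta}P'$. By Cauchy--Binet, $\det[T_\tau\otimes I]_E$ is a sum of exponentials in $\tau$ with nonnegative coefficients, so its logarithm is convex. Also $\log\det T_\tau$ is affine, and $\Tr K_*T_\tau$ is convex because $K_*\succ0$. Thus $G(T_\tau)+\Tr K_*T_\tau$ is convex. Its derivative at zero vanishes, which proves \eqref{supp}.

Put $\Psi(K)=\log\det\cL(K)+h(K)-\Tr KT$. We have $G(I)=0$, and the last term of \eqref{fL} does not depend on $T$. It therefore suffices to prove, with probability at least $1-p^{-3}$, that
\begin{equation}\label{goalD}
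\Big|\max_{\cK(T)}\Psi-G(T)-c_*\Big|\le\tfrac12p^{1-c_0}.
\end{equation}

\emph{Step 3: the upper bound in \eqref{goalD}.}
Let $\omega=p^{10c_0}$. By \eqref{Kb}, Lemma \ref{lHL} applies to $\cL(K)$ for each $K\in\cK(T)$, with error $\omega^{A_0}\sqrt p=p^{3/4}$. In its notation,
\[
\sum_a\phi_a(Q)=h(K+Q)-h(K).
\]
Choose every $Q_a$ equal to $K_T-K\succeq0$. Then $\sum_a\tilde J_a=T$ by \eqref{KT}. Since $\Phi(T+I/\omega)\le\Phi(T)+4Mp/\omega$, the lemma and \eqref{cstar} give
\[
\Psi(K)\le G(T)+c_*+4Mp/\omega+p^{3/4}
\]
with probability at least $1-2e^{-p}$.

The set $\cK(T)$ has a $1$-net in operator norm with at most $(Cp)^{4M^2}$ points. If $K,K_1\in\cK(T)$ and $\|K-K_1\|\le1$, then $K_1\preceq(1+2/k_M)K$, and conversely. The values of $\log\det\cL$ at these points therefore differ by at most $8ML$. By \eqref{Kb}, the values of $\Psi$ differ by at most $CL^2$. A union bound over the net proves the upper bound.

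\emph{Step 4: the lower bound in \eqref{goalD}.}
Take $K=K_*$. For arbitrary $Q_a\succeq0$, put $T_1=\sum_a\tilde J_a\succ0$ and $Q=K_{T_1}-K_*$. Each $\phi_a$ is concave on $\{Q:K_*+Q\succ0\}$, so
\[
\phi_a(Q_a)-\Tr Q_a\tilde J_a\ge\phi_a(Q)-\Tr Q\tilde J_a .
\]
Sum over $a$, and use $\Phi(T_1+I/\omega)\ge\Phi(T_1)$, \eqref{cstar} and \eqref{supp}. This yields
\[
\cV(Q_1,\dots,Q_n)+h(K_*)\ge G(T_1)+c_*+\Tr K_*T_1\ge G(T)+c_*+\Tr K_*T.
\]
By Lemma \ref{lHL}, with probability at least $1-2e^{-p}$,
\begin{equation}\label{low}
\Psi(K_*)\ge G(T)+c_*-p^{3/4}-\omega^{-1}\Tr\cL(K_*)^{-1}.
\end{equation}

It remains to bound the last term. Let $S_j=j^{-1}\sum_{a\le j}z_az_a'$. Since $K_*\preceq K_T$, \eqref{KT} gives
\[
\cL(K_*)\succeq\cL(K_T)=[(T-T_\circ)\otimes S_N+T_\circ\otimes S_n]_{E^0}.
\]
For $j\ge d$, the singular values of a $j\times d$ standard normal matrix lie within $\sqrt d+s$ of $\sqrt j$ with probability at least $1-2e^{-s^2/2}$ \cite[Theorem II.13]{DS}. Take $s=k_M/(4\sqrt N)$. Outside an event of probability $CM\exp(-cp/L^2)$, the compressions of $S_N$ and $S_n$ to every $E_u^0$ have their spectra in $[cL^{-2},C]$. On $E_{(x,M)}$ we then have $S_n\succeq cL^{-2}S_N$. Consequently
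\[
\cL(K_*)\succeq cL^{-2}[T\otimes S_N]_{E^0}\succeq cL^{-2}[I\otimes S_N]_{E^0}\succeq cL^{-4}I.
\]
The last term of \eqref{low} is thus at most $CL^5p/\omega\le Cp^{1-5c_0}$ in absolute value. This proves \eqref{goalD}.
\end{proof}

\section{Recovery of the counting function}

We now prove Proposition \ref{pB}. Choose orthonormal bases of $E^0_{(x,M)}$ and $E^0_{(y,M)}$ adapted to the two chains of subspaces. The level of a basis vector is the first $\ell$ at which it enters its chain. Let $\mathsf L$ be the diagonal matrix of the levels. It is known, since it depends only on the dimensions.

In this section $\bB=I+H$ denotes the Gram matrix of the two bases. It has order at most $4p$, and $\|H\|\le1$. For $t\in[0,1]$, let $\cN_0(t)$ be the number of positive eigenvalues of $H-tI$. This is the counting function \eqref{count} of the two largest groups. In case (ii), $\cN_0=\cN$. In case (i), (F2) gives
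\begin{equation}\label{N0}
|\cN_0-\cN|\le2k_M\le Cp/\log p .
\end{equation}
Put
\[
\Gamma=(3/2)^{\mathsf L},\qquad A_t=\Gamma^{-1/2}(H-tI)\Gamma^{-1/2}.
\]
At most $Cp2^{-\ell}$ vectors have level $\ell$, so $\Tr\Gamma\le Cp$. Also $\|A_t\|\le2$. By Sylvester's law of inertia, $A_t$ has $\cN_0(t)$ positive eigenvalues.

\medskip\noindent{\bf Moments of $A_t$.}
Fix $t$ and define
\[
F_t(\sigma,\zeta)=\Tr\log\Big(I+\frac\sigma4\,\zeta^{\mathsf L}(H-tI)\Big)=\sum_{k,j}c_{kj}\sigma^k\zeta^j .
\]
This function is holomorphic near the closed unit bidisc and is bounded there by $4p$. Hence $|c_{kj}|\le4p$. For $k\ge1$,
\begin{equation}\label{mom}
\Tr A_t^k=(-1)^{k-1}k\,4^k\sum_{j\ge0}c_{kj}(2/3)^j .
\end{equation}

Let $r=k_1/(100p)$, and suppose that $\sigma,\zeta\in[0,r]$. Put
\[
w_\ell=\frac{\sigma\zeta^\ell}{4-\sigma(1+t)\zeta^\ell}\quad(1\le\ell\le M),\qquad w_{M+1}=0 .
\]
These numbers are nonincreasing. Let $v_{(x,\ell)}=v_{(y,\ell)}=(w_\ell-w_{\ell+1})^{1/2}$. Since $k_\ell\ge2^{-\ell}k_1$,
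\[
N\sum_u\frac{v_u^2}{k_u}\le\frac{2pr}{k_1}\sum_{\ell\ge1}(2r)^\ell\le\frac12 .
\]
So Proposition \ref{pD} applies to $T=I+vv'$.

Let $P_u$ be the projection onto $E_u^0$, and let $W$ be diagonal with entry $w_\ell$ at level $\ell$. Two applications of $\det(I+AB)=\det(I+BA)$ give
\[
\Phi(I+vv')=\log\det\Big(I+\sum_uv_u^2P_u\Big)=\log\det(I+W\bB).
\]
Since $H-tI=\bB-(1+t)I$, it follows that
\[
F_t(\sigma,\zeta)=\log\det\Big(I-\frac{\sigma(1+t)}4\zeta^{\mathsf L}\Big)+\Phi(I+vv').
\]
The first term is known. By \eqref{GPhi} and Proposition \ref{pD}, we can thus estimate $F_t$ within $p^{1-c_0}$ at any given point of $[0,r]^2$.

Do this on the grid of Lemma \ref{lI}, and apply that lemma to $F_t/(4p)$ with $\epsilon=p^{-c_0}$. Let $c_1=c_0/8$. With probability at least $1-1/p$, we obtain estimates satisfying
\[
|\hat c_{kj}-c_{kj}|\le Cp^{1-c_1}r^{-k-j}\qquad\text{for all }k,j.
\]
Let $j_0=\lfloor c_1\log p/(3\log(1/r))\rfloor$, so that $p^{-c_1}r^{-2j_0}\le(2/3)^{j_0}$. Insert $\hat c_{kj}$ in \eqref{mom} and keep only the terms $j\le j_0$. This estimates $\Tr A_t^k$, for $1\le k\le j_0$, with error at most
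\begin{equation}\label{momerr}
Cp\,k\,4^k(2/3)^{j_0}.
\end{equation}

\medskip\noindent{\bf From moments to inertia.}
For every integer $\kappa\ge1$ there is a polynomial $\pi_\kappa$ of degree at most $\kappa$ such that
\[
|\pi_\kappa(s)-1_{\{s>0\}}|\le C(1+\kappa|s|)^{-2},\qquad|s|\le2 .
\]
To construct it, put $s=2\cos\phi$ and convolve $1_{\{\cos\phi>0\}}$ with the Jackson kernel. This kernel is an even, nonnegative trigonometric polynomial of degree at most $\kappa$ and integral one, bounded by $C\kappa(1+\kappa|\phi|)^{-4}$ on $[-\pi,\pi]$ \cite[Chapter 7]{DL}. Since $\pi_\kappa$ is bounded on $[-2,2]$, its coefficients are at most $C^\kappa$ in absolute value.

Take $\kappa=\lfloor c_2j_0\rfloor$ with $c_2$ small. If $\kappa=0$, the asserted risk bound is trivial. Otherwise \eqref{momerr} gives an estimate of $\Tr\pi_\kappa(A_t)$ with error at most $CpC^\kappa(2/3)^{j_0}\le Cp/\kappa$. Let $\hat\cN(t)$ be the element of $\{0,\dots,p\}$ nearest to this estimate. Rounding at most doubles the distance to $\cN_0(t)$.

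To bound the bias, use the law of inertia again. For $s>0$,
\[
\#\{i:|\lambda_i(A_t)|\le s\}=\#\{i:\lambda_i(H+s\Gamma)\ge t\}-\#\{i:\lambda_i(H-s\Gamma)>t\}.
\]
The integral of the right side over $t\in\R$ is exactly $2s\Tr\Gamma$. Therefore
\[
\int_0^1|\Tr\pi_\kappa(A_t)-\cN_0(t)|\,dt\le C\int_0^\infty\frac{2\kappa}{(1+\kappa s)^3}\,2s\Tr\Gamma\,ds\le\frac{Cp}\kappa .
\]
For each $t$, the exceptional event adds at most $1$ to the expected error. Hence
\[
\E\int_0^1|\hat\cN-\cN_0|\,dt\le\frac{Cp}\kappa\le Cp\,\frac{\log(100p/k_1)}{\log p}.
\]
In case (i) we have $k_1\ge p/2$, and \eqref{N0} and (F1) finish the proof. In case (ii) we have $k_1=m$, and the estimator depends only on the row spaces of $\bX$ and $\bY$. So (F1) and (F3) finish the proof.

\section{The lower bounds}

We prove Proposition \ref{pC}. Total variation distance is denoted by TV.

\medskip\noindent{\bf Two priors on the spectrum.}
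Fix $0<a\le1/2$ and an integer $\kappa\ge1$. Let $\mu_0$ and $\mu_1$ be the laws of $a(1+\cos\phi)/2$, where $\phi$ is uniform on the even, respectively the odd, multiples of $\pi/(2\kappa)$ in $[0,2\pi)$. Both grids integrate trigonometric polynomials of degree less than $2\kappa$ exactly. So $\mu_0$ and $\mu_1$ have the same moments of order less than $2\kappa$. Under prior $\iota\in\{0,1\}$, let $s=\lceil p/2\rceil$ of the canonical correlations be drawn independently from $\mu_\iota$, and let the others be zero.

The function $\delta(t)=\min\{a/\kappa,\operatorname{dist}(t,\operatorname{supp}\mu_0)\}$ is $1$-Lipschitz and vanishes at zero. At an atom of $\mu_1$ it is at least $ca|\sin\phi|/\kappa$. Thus $\int\delta\,d\mu_1\ge c_3a/\kappa$ for an absolute constant $c_3>0$.

Consider an estimator with maximal risk $\epsilon$. The statistic $p^{-1}\sum_i\delta(\hat\rho_i)$ lies in $[0,a/\kappa]$. Its mean is at most $\epsilon$ under prior $0$, and at least $c_3a/(2\kappa)-\epsilon$ under prior $1$. If the two marginal laws of the data used by the estimator have ${\rm TV}\le c_3/4$, it follows that
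\begin{equation}\label{test}
\epsilon\ge\frac{c_3a}{8\kappa}.
\end{equation}

\medskip\noindent{\bf A prior on the nuisance parameter.}
Let $0\le\nu\le\min\{n,q-1\}$, and put $\bar q=q-\nu$ and $N=n-\nu$. Let $(x,\bar y)\in\R^{p+\bar q}$ have identity marginal covariances and cross-covariance $\bLam$. Let $y^\circ\sim N(0,I_\nu)$ be independent of them. Let $y$ consist of $\bar y+\sigma Oy^\circ$ and $y^\circ$, where the $\bar q\times\nu$ matrix $O$ has independent standard normal entries and is part of the prior. The nonzero canonical correlations of $(x,y)$ are the nonzero singular values of $\bLam$.

Given $\bY^\circ$, rotate the observations so that $\bY^\circ=(0,P)$, with $P$ invertible of order $\nu$. The data are then equivalent to four objects:
\begin{itemize}
\item $\bY^\circ$;
\item $N$ observations of $(x,\bar y)$;
\item $\nu$ further observations of $x$;
\item $\bar\bY_2+\sigma OP$, where $\bar\bY_2$ contains the $\nu$ further observations of $\bar y$.
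\end{itemize}
Replacing the last object by $\sigma OP$ changes the joint law by $o(1)$ in total variation as $\sigma\to\infty$. To see this, condition on everything except $O$, and use dominated convergence. After the replacement, only the second object carries information on $\bLam$. Therefore, for any two priors on $\bLam$, the TV of the full data is at most $o(1)$ plus the TV for $N$ observations of $(x,\bar y)$.

\medskip\noindent{\bf Proof of (ii).}
Take $\nu=n$, so that $N=0$. Compare $\bLam=0$ with a matrix having $\min\{p,q-n\}$ singular values equal to $1/2$. The TV tends to zero, while the loss between the two spectra is $\frac12\min\{1,(q-n)/p\}$.

\medskip\noindent{\bf Proof of (i).}
Take $\bar q=\min\{q,m\}\ge p$, so that $N=m+\bar q\le2m$. Since $n-p\ge\max\{q,m\}$, we have $\rho_c^4\le p\bar q/m^2$. Let $a=\rho_c/4$ and $\bLam=\sum_{i\le s}t_iu_iv_i'$. Here the $t_i$ follow one of the two priors, and $(u_i)$ and $(v_i)$ are independent uniformly distributed orthonormal frames.

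Change the law of the $t_i$ from $\mu_0$ to $\mu_1$, one index at a time. At step $i$, reveal $(t_j,u_j,v_j)$ for all $j\ne i$; this cannot decrease TV. The data along the revealed directions are independent of the rest, and their law does not involve $t_i$. The remaining data follow the model of Lemma \ref{lR}, with
\[
d_1=p-s+1\ge p/2,\qquad d_2=\bar q-s+1\ge\bar q/2 .
\]
As $N\ge\max\{d_1,d_2\}$, every factor in that lemma is at most $4a^4N^2/(d_1d_2)\le1/4$. Each step thus costs at most $2^{-\kappa}$, and the total is at most $p2^{-\kappa}$. Take $\kappa=\lceil C\log(ep)\rceil$, let $\sigma\to\infty$, and apply \eqref{test}.

\medskip\noindent{\bf Proof of (iii).}
For bounded $p$, the claim follows from (i) at $m=p$ and monotonicity. By monotonicity we may also assume $m\ge\sqrt p$. Take $a=1/4$ and $\kappa=\lceil C\log(ep)/\log(2p/m)\rceil$. For large $p$ we have $\kappa\le m$.

Again change one correlation at a time, conditioning on the other $s-1$. The law of the SCCs depends only on the spectrum, so at each step we may choose the covariance conveniently. Take identity marginal covariances, and put the other correlations on fixed pairs of coordinates. Put the current correlation on a uniform direction in the remaining $d_1=p-s+1$ coordinates of $x$, and on a uniform direction in $d_2=\lceil m/2\rceil$ of the remaining coordinates of $y$.

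The other $q-d_2$ rows of $\bY$ are independent of these $d_1+d_2$ rows. Their orthogonal complement in $\R^n$ has dimension $N=m+d_2$. The row space of $\bY$ depends on the $d_2$ chosen rows only through their projections onto this complement. Hence the SCCs are a function of $N$ observations from the model of Lemma \ref{lR}, and of independent variables whose law does not involve the current correlation.

Here $N\le\min\{3d_2,2m\}$. The factor with index $i$ in Lemma \ref{lR} is therefore at most
\[
\frac3{64}\cdot\frac{2m+2i}{p/2+2i}.
\]
This is always at most $1/4$, and it is at most $m/(2p)$ for $i<\kappa$. The total TV is thus at most $p\,(m/(2p))^{\kappa/2}\le c_3/4$, and \eqref{test} proves (iii).

\section{Some Lemmas}

\begin{lemma}\label{lU}
Let $\xi_a=I+\varepsilon_a$, $a\le N$, be i.i.d.\ complex matrices of order $d\le N/2$. Suppose that $\E\varepsilon_a=0$, and that for all complex arrays $(c_{jk})$,
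\[
\E\Big|\sum_{j,k}c_{jk}(\varepsilon_a)_{jk}\Big|^2\le\sum_{j,k}\alpha_j\beta_k|c_{jk}|^2,
\]
where $\alpha_j,\beta_k>0$. For $S\subset\{1,\dots,d\}$ put $V_S=\frac2N\sum_{j\in S}\alpha_j\beta_j$, and suppose that $V=V_{\{1,\dots,d\}}\le1/2$. Let $\det_{S^c}$ denote the principal minor on $S^c$, equal to one if $S^c$ is empty. Then, with arguments $\xi_1,\dots,\xi_N$,
\[
\E\big|U[\det]-U[{\det}_{S^c}]\big|^2\le4V_S .
\]
\end{lemma}

\begin{proof}
The difference $\det(I+\varepsilon)-\det_{S^c}(I+\varepsilon)$ is the sum of the principal minors of $\varepsilon$ whose index sets meet $S$. Its U-statistic is $\sum_{j\ge1}\binom Nj^{-1}\sum_{a_1<\dots<a_j}h_j(\varepsilon_{a_1},\dots,\varepsilon_{a_j})$, where
\[
h_j(\varepsilon_1,\dots,\varepsilon_j)=\frac1{j!}\sum_{(i_1,\dots,i_j)}\ \sum_{\tau}\operatorname{sgn}(\tau)\prod_{b=1}^j(\varepsilon_b)_{i_b,i_{\tau(b)}}.
\]
The first sum runs over tuples of distinct indices meeting $S$, and the second over permutations of $\{1,\dots,j\}$.

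Terms belonging to different sets $\{a_1,\dots,a_j\}$ are orthogonal. The hypothesis is an inequality between nonnegative Hermitian forms, so it passes to tensor powers. It gives
\[
\E|h_j|^2\le\sum_{|\mathcal I|=j,\ \mathcal I\cap S\ne\emptyset}\ \prod_{i\in\mathcal I}\alpha_i\beta_i .
\]
Since $\binom Nj^{-1}\le j!\,(2/N)^j$, the second moment is at most $\sum_{j\ge1}jV_SV^{j-1}\le4V_S$.
\end{proof}

\begin{lemma}\label{lD}
Fix $\eta>0$. To each monic, even, real polynomial $\hat\chi$ of degree $2p$ one can assign a function $\hat\cN:[0,1]\to\{0,\dots,p\}$ with the following property. For every $\theta\in[0,1]^p$, put $\chi(w)=\prod_i(w^2-\theta_i^2)$ and $R=\hat\chi/\chi$. Then
\[
\int_0^1\big|\hat\cN(t)-\#\{i:\theta_i>t\}\big|\,dt\le\frac{Cp\eta}{\log(ep)}+C\sqrt p\int_\R|R(t+\mathrm i\eta)-1|^2dt .
\]
\end{lemma}

\begin{proof}
Let $\Xi(t)=\operatorname{sgn}(t)\,\#\{i:\theta_i>|t|\}$. For $w=t+\mathrm i\eta$,
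\[
u(t):=\log\Big|\frac{\chi(w)}{w^{2p}}\Big|=\operatorname{Re}\int\frac{\Xi(s)}{s-w}\,ds .
\]
Thus $\pi^{-1}\mathcal Hu=P_\eta*\Xi$, where $\mathcal H$ is the Hilbert transform and $P_\eta$ is the Poisson kernel, with Fourier transform $e^{-\eta|\tau|}$. We use the facts that $\mathcal H$ is an isometry of $L^2$ and that $|\{|\mathcal Hf|\ge s\}|\le C\|f\|_1/s$ \cite[Chapter II]{St}.

Fix a smooth, even, real function $\varphi$ supported in $[-1,1]$, with $\varphi(0)=1$. Let $b=\frac18\log(ep)$, and let $\psi$ have Fourier transform $e^{\eta|\tau|}\varphi(\eta\tau/b)$. By scaling, Cauchy--Schwarz and Plancherel's theorem,
\[
\|\psi\|_1\le C\|e^{b|\tau|}\varphi(\tau)\|_{H^1}\le Ce^{2b}\le Cp^{1/4}.
\]
Define $\hat u$ from $\hat\chi$ as $u$ was defined from $\chi$; both lie in $L^1\cap L^2$. Let $\hat\cN(t)$ be the element of $\{0,\dots,p\}$ nearest to $\pi^{-1}\mathcal H(\psi*\hat u)(t)$.

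On the line $\operatorname{Im}w=\eta$, write $\hat u-u=\log|R|=u_1+u_2$ with $u_1=\operatorname{Re}(R-1)$. Put $Z=\int|R-1|^2dt$. Above this line $R$ is bounded and holomorphic, and $R-1=O(|w|^{-2})$. Cauchy's theorem gives $\int u_1=0$. By subharmonicity,
\[
\pi s\log|R(\mathrm i\eta+\mathrm is)|\le\int\frac{s^2}{t^2+s^2}\log|R(t+\mathrm i\eta)|\,dt .
\]
Letting $s\to\infty$ shows that $\int u_2\ge0$. On the other hand, $\log|R|\le(|R|^2-1)/2$ gives $u_2\le|R-1|^2/2$. Hence
\[
\|u_1\|_2^2\le Z,\qquad\|u_2\|_1\le2\int(u_2)_+\le Z .
\]

Before rounding, the error is $e_0+e_1+e_2$, where $e_0=\psi*P_\eta*\Xi-\Xi$ and $e_j=\pi^{-1}\mathcal H(\psi*u_j)$ for $j=1,2$. The kernel $\psi*P_\eta$ has integral one and first absolute moment at most $C\eta/b$. The total variation of $\Xi$ is at most $4p$. So
\[
\|e_0\|_1\le Cp\eta/b,\qquad\|e_1\|_2^2\le C\sqrt p\,Z,\qquad|\{|e_2|\ge s\}|\le Cp^{1/4}Z/s .
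\]
The rounded estimate is exact unless some $|e_j|\ge1/6$. Its error is always at most $\min\{p,6\max_j|e_j|\}$. It is therefore at most
\[
6|e_0|+36e_1^2+6\min\{p,|e_2|\}1_{\{|e_2|\ge1/6\}} .
\]
The last term has integral at most $Cp^{1/4}Z\log(ep)\le C\sqrt p\,Z$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lHL}
There is an absolute constant $A_0\ge1$ with the following property. Let $\omega\ge2$ and $d\le\omega$. Let $E\subset\R^d\otimes\R^{d'}$ have dimension at most $\omega p$, and write $[\,\cdot\,]$ for compression to $E$. Let $z_1,\dots,z_n$ be independent standard normal vectors in $\R^{d'}$. Let $J_a\succeq0$ be deterministic matrices of order $d$, with $\|J_a\|\le\omega/p$ and $\sum_a\|J_a\|\le\omega$. Put
\[
\cL=\sum_a[J_a\otimes z_az_a'],\qquad\Phi(T)=\log\det[T\otimes I],\qquad\phi_a(Q)=\log\det(I+J_aQ).
\]
For $Q_1,\dots,Q_n\succeq0$, put $\tilde J_a=\nabla\phi_a(Q_a)$ and
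\[
\cV(Q_1,\dots,Q_n)=\Phi\Big(\frac I\omega+\sum_a\tilde J_a\Big)+\sum_a\{\phi_a(Q_a)-\Tr Q_a\tilde J_a\}.
\]
Then, with probability at least $1-2e^{-p}$,
\[
|\log\det(I/\omega+\cL)-\inf\cV|\le\omega^{A_0}\sqrt p .
\]
\end{lemma}

\begin{proof}
We first record two concentration bounds. Any partial sum of $\cL$ has the form $WW'$, where $W$ is linear in the $z_a$. As a map into Frobenius norm, $W$ has Lipschitz constant at most $\max_a(\Tr J_a)^{1/2}\le\omega/\sqrt p$. Let $B\succeq I/\omega$ be deterministic, and put $R=(B+WW')^{-1}$. Then $\|R\|\le\omega$ and $\|RW\|\le\sqrt\omega$. For deterministic $B_1$ with $\|B_1\|\le1$, the gradients in $W$ of $\log\det(B+WW')$ and of $\Tr B_1R$ are
\[
2RW\qquad\text{and}\qquad-R(B_1+B_1')RW .
\]
Their Frobenius norms are at most $\omega^C\sqrt p$. Both functions are thus $\omega^C$-Lipschitz in the normal variables. By Gaussian concentration their variances are at most $\omega^{C}$, and they differ from their means by at most $\omega^C\sqrt p$ with probability at least $1-2e^{-p}$.

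It remains to compute the mean. Fix deterministic $Q_a\succeq0$. We have $0\preceq\tilde J_a\preceq J_a$, because $\tilde J_a=J_a^{1/2}(I+J_a^{1/2}Q_aJ_a^{1/2})^{-1}J_a^{1/2}$. We replace $[J_a\otimes z_az_a']$ by $[\tilde J_a\otimes I]$, one index at a time. Let
\[
B_a=\frac I\omega+\sum_{b<a}[\tilde J_b\otimes I]+\sum_{b>a}[J_b\otimes z_bz_b'],
\]
and extend $B_a^{-1}$ by zero on $E^\perp$. Put
\[
\hat Q_a=(I\otimes z_a)'B_a^{-1}(I\otimes z_a),\qquad\bar Q_a=\E\hat Q_a .
\]
Given $B_a$, the mean of $\hat Q_a$ is the partial trace of $B_a^{-1}$, and each entry has variance at most $2\|B_a^{-1}\|_F^2\le2\omega^3p$. The entries of the partial trace have variance at most $\omega^C$, by the first paragraph. So the expected trace norm of $\hat Q_a-\bar Q_a$ is at most $\omega^C\sqrt p$.

Since $\|\nabla\phi_a\|\le\|J_a\|$ on nonnegative matrices,
\[
\E\log\frac{\det(B_a+[J_a\otimes z_az_a'])}{\det B_a}=\E\phi_a(\hat Q_a)=\phi_a(\bar Q_a)+O(\|J_a\|\omega^C\sqrt p).
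\]
Since $|\log(1+s)-s|\le s^2$ for $s\ge0$,
\[
\E\log\frac{\det(B_a+[\tilde J_a\otimes I])}{\det B_a}=\Tr\bar Q_a\tilde J_a+O(\omega^3p\|J_a\|^2).
\]
Subtracting and summing over $a$, we obtain
\[
\E\log\det(I/\omega+\cL)=\Phi\Big(\frac I\omega+\sum_a\tilde J_a\Big)+\sum_a\{\phi_a(\bar Q_a)-\Tr\bar Q_a\tilde J_a\}+O(\omega^C\sqrt p).
\]
By concavity of the $\phi_a$, the main term is at most $\cV(Q_1,\dots,Q_n)$. Equality holds if $Q_a=\bar Q_a$ for every $a$. This can be arranged recursively, because $\bar Q_a$ depends only on $Q_1,\dots,Q_{a-1}$. Hence the mean is within $\omega^C\sqrt p$ of $\inf\cV$.
\end{proof}

\begin{lemma}\label{lI}
Let $0<r\le1/100$ and $0<\epsilon<1$. There is a grid of at most $C\log^2(e/\epsilon)$ points in $[0,r]^2$ with the following property. Suppose that $F=\sum c_{kj}\sigma^k\zeta^j$ is holomorphic near the closed unit bidisc and bounded there by one. From values of $F$ on the grid, each known within $\epsilon$, one obtains every $c_{kj}$ within $C\epsilon^{1/8}r^{-k-j}$.
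\end{lemma}

\begin{proof}
Let $d=\lceil\frac18\log_2(1/\epsilon)\rceil$, and use the nodes $ir/d$, $0\le i\le d$, in each variable. On the disc of radius $r$, the absolute values of the Lagrange basis polynomials sum to at most $(4d)^d/d!\le11^d$. On the same disc, Hermite's remainder formula bounds the interpolation error in one variable by
\[
\frac{(2r)^{d+1}}{(1-r)^{d+2}}\le(4r)^d .
\]
Interpolate the given values in both variables. On the bidisc of radius $r$, the resulting polynomial differs from $F$ by at most
\[
(1+11^d)(4r)^d+121^d\epsilon\le C\epsilon^{1/8}.
\]
Cauchy's estimates for the coefficients finish the proof.
\end{proof}

\begin{lemma}\label{lR}
Let $u\in\R^{d_1}$ and $v\in\R^{d_2}$ be independent uniform unit vectors. Given them, draw $N\ge1$ independent centered normal pairs with identity marginal covariances and cross-covariance $tuv'$. Let $\mathbb Q_t$ be the marginal law of the sample. If $\mu_0,\mu_1$ are probability measures on $[0,a]$, $a\le1/2$, with equal moments of order less than $2\kappa$, then
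\[
{\rm TV}\Big(\int\mathbb Q_t\,d\mu_0,\int\mathbb Q_t\,d\mu_1\Big)^2\le\frac14\sum_{j\ge\kappa}\ \prod_{i=0}^{j-1}\frac{4a^4(N+2i)^2}{(d_1+2i)(d_2+2i)} .
\]
\end{lemma}

\begin{proof}
For $\|\Delta_1\|,\|\Delta_2\|\le1/2$, the likelihood ratios of $N(0,I+\Delta_1)$ and $N(0,I+\Delta_2)$ with respect to $N(0,I)$ have inner product $\det(I-\Delta_1\Delta_2)^{-1/2}$. Let $L_t=d\mathbb Q_t/d\mathbb Q_0$, and let $\tilde u,\tilde v$ be independent copies of $u,v$. Then
\[
\int L_tL_s\,d\mathbb Q_0=\E\big(1-ts\langle u,\tilde u\rangle\langle v,\tilde v\rangle\big)^{-N}=\sum_{j\ge0}\gamma_j(ts)^{2j},
\]
where, in terms of rising factorials,
\[
\gamma_j=\frac{(N)_{2j}}{(2j)!}\cdot\frac{(1/2)_j}{(d_1/2)_j}\cdot\frac{(1/2)_j}{(d_2/2)_j}\le\prod_{i=0}^{j-1}\frac{4(N+2i)^2}{(d_1+2i)(d_2+2i)} .
\]
Here we used $(2j)!=4^jj!\,(1/2)_j$ and $(1/2)_j\le j!$. Consequently
\[
\Big\|\int L_t\,d(\mu_0-\mu_1)\Big\|_{L^2(\mathbb Q_0)}^2=\sum_j\gamma_j\Big(\int t^{2j}d(\mu_0-\mu_1)\Big)^2\le\sum_{j\ge\kappa}\gamma_ja^{4j}.
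\]
The total variation distance is at most half of this $L^2$ norm.
\end{proof}

\end{document}
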